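\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Why are so few Neurons enough?\\
A short Proof of Optimal Rates for Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

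\begin{document}
\maketitle

\begin{abstract}
Nguyen and M\"ucke showed that a two-layer network of moderate width, trained by early stopped
gradient descent, attains the minimax rate of regression with its neural tangent kernel. We give a
short proof of their theorem which relies only on general-purpose probability inequalities. We compare
the weights with one explicit path, built from gradient descent at infinite width and infinite sample
size. A single induction then bounds both the risk and the movement of the weights, for every
smoothness $r$. The argument also needs fewer neurons: for $T$ iterations, width
$T^{\max\{2r,\,2-2r\}}$ replaces $d^{5/2}\,T^{\max\{2r,\,3-4r\}}$, up to logarithms, where $d$ is the
input dimension.
\end{abstract}

{\bf Keywords:} Shallow Networks $\bullet$ Neural Tangent Kernel $\bullet$ Learning Rates


\section{Introduction}

Neural networks are fitted by gradient methods to non-convex objectives with many parameters, and still
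predict well on new data. One setting in which this can be proved is the neural tangent kernel (NTK)
regime \cite{jacot,du}. There the weights of a wide network stay near their initial values, and
gradient descent (GD) behaves like a kernel method. For kernel methods the optimal $L^2$-error is
known. With $n$ observations, smoothness $r$ and capacity exponent $b$, it is of order
$n^{-r/(2r+b)}$ \cite{cdv,bm}, and GD reaches it after $T_n\approx n^{1/(2r+b)}$ steps \cite{lr}. It
remains to ask how wide a network must be to do equally well.

Nitanda and Suzuki \cite{ns} obtained this rate for averaged stochastic gradient descent (SGD) and
$r\in[1/2,1]$, at exponential width. Nguyen and M\"ucke \cite{nm} obtained it for GD whenever
$2r+b>1$, at width of order $T_n^{\max\{2r,3-4r\}}$. Theirs is the theorem we reprove. Their proof
compares the network with kernel GD for the random finite-width kernel. One induction controls this
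comparison and a second one controls the weights. The risk of the kernel iterate is imported from the
companion paper \cite{nm-rf}. That paper uses nine concentration events and compares fractional powers
of non-commuting operators, with separate conditions for $r<1/2$, $r\in[1/2,1]$ and $r>1$.

Later work treats online SGD \cite{cgs}, neural operators \cite{nm-op} and data-driven stopping
\cite{nm-dp}. Zhou et al.\ \cite{zhou} treat deep networks by a comparison with kernel GD for the
limiting kernel, and then invoke known kernel rates. They need width of order $T_n^{2r+4}$, so their
argument does not yield the result of \cite{nm}. Table \ref{tab} lists the widths.

\medskip
{\bf Our contribution.}
\begin{itemize}
\item We prove the theorem of \cite{nm} without citing any risk bound for kernel methods or random
features. We use Bernstein's inequality for vectors and for rank-one matrices, and the standard tools
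for Rademacher averages.
\item The source condition enters only through two scalar estimates on the spectrum of one
deterministic operator. We never compare $r$-th powers of different operators, and one argument covers
all $r\geq0$.
\item One induction gives the risk bound and the weight bound together.
\item The sufficient width has no explicit dependence on $d$. For $r<1/2$ its exponent drops from
$3-4r$ to $2-2r$. The radius of the ball containing the weights loses a factor $\log T$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Width $M$ & Range & Method\\
\hline\hline
\cite{ns} & $\exp(n)$ & $r\in[1/2,1]$ & SGD\\
\hline
\cite{nm} & $d^{5/2}\,T_n^{\max\{2r,\,3-4r\}}$ & $2r+b>1$ & GD\\
\hline
\cite{zhou} & $d\,T_n^{2r+4}$ & $2r+b>1$ & GD, any fixed depth\\
\hline\hline
This paper & $T_n^{\max\{2r,\,2-2r\}}$ & $2r+b>1$ & GD\\
\hline
\end{tabular}
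\caption{\label{tab}Widths that suffice for an $L^2$-error of order $n^{-r/(2r+b)}$, logarithms omitted.}
\end{table}

Several ingredients are borrowed. Comparing GD with its population version is classical for kernels
\cite{yrc,lr} and for random features \cite{crr}. Building a finite network by sampling an integral
representation goes back to \cite{barron,rr}, and effective dimensions at finite and infinite width
were compared in \cite{rudi}. Confining the weights by induction is standard in the NTK literature
\cite{du}. From \cite{nm} we keep the regularized empirical norm and the unrolling of the linearized
recursion. We also keep their splitting of the change in the gradient into a residual part and a noise
part, the latter bounded by Rademacher averages. The simplification comes from the comparison path
\eqref{eq:path} and from measuring perturbations in $\ell^2$ over time (Lemma \ref{lem:stab}).

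\medskip
{\bf Organization.}
Section \ref{sec:setup} describes the model. Section \ref{sec:main} states the results, relates them to
\cite{nm} and sketches the argument. The appendices contain the complete proof.

\medskip
{\bf Notation.}
An unmarked $\|\cdot\|$ is a Hilbert space norm or the induced operator norm, and $\preceq$ is the order
of self-adjoint operators. We write $P$ and $P_n$ for integration over $(x,y)$ against the data
distribution and the empirical distribution. For a function $f$ of $x$ we set
\[
\|f\|_{L^2}^2=P[f^2],\qquad \|f\|_n^2=P_n[f^2],\qquad \|f\|_*^2=\|f\|_{L^2}^2+\|f\|_n^2 .
\]
Finally, $u\lesssim v$ means $u\le cv$, where $c$ depends only on the constants
$C_\sigma,C_X,C_Y,\kappa,\tau,\alpha,r,R$ introduced below.


\section{Setup}
\label{sec:setup}

The model and the assumptions are those of \cite{nm}.

\subsection{Two-Layer Neural Networks}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\rho$ on $\cX\times\R$, where
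$\cX\subset\R^d$. The target is the regression function $g_\rho(x)=\E[Y\mid X=x]$. Fix $\gamma\in[0,1]$
and put $\tx=(x,\gamma)$. A network of even width $M$ is a function
\[
g_\theta(x)=\frac1{\sqrt M}\sum_{m=1}^M a_m\,\sigma(\inner{w_m,\tx}),\qquad
\theta=(a_m,w_m)_{m\le M}\in\Theta=(\R\times\R^{d+1})^M .
\]
The last coordinate of $w_m$ is the bias, and $\Theta$ carries the Euclidean norm.

\begin{assumption}[Activation Function]
\label{ass:act}
The function $\sigma$ is twice differentiable, and $\|\sigma'\|_\infty$, $\|\sigma''\|_\infty$ and the
Lipschitz constant of $\sigma''$ are at most $C_\sigma$.
\end{assumption}

Both layers are trained by GD on the empirical squared loss, with step size $\alpha$:
\begin{equation}
\label{eq:gd}
\theta_{t+1}=\theta_t+\alpha\,P_n\big[(y-g_{\theta_t})\,\nabla g_{\theta_t}\big].
\end{equation}

{\bf Initialization.}
Let $\tau>0$ and let $\mu_0$ be the uniform distribution on $\mathbb S^{d-1}\times\{0\}$. Draw
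$w_1^0,\dots,w_{M/2}^0$ from $\mu_0$, independently of each other and of the sample. For $m\le M/2$ set
$w^0_{m+M/2}=w_m^0$ and $a_m^0=-a^0_{m+M/2}=\tau$. The neurons cancel in pairs, so $g_{\theta_0}=0$.
Probabilities refer to the sample and the initialization jointly.

\subsection{Neural Tangent Kernel}

A neuron initialized at $w$ contributes the positive semidefinite kernel
\[
k_w(x,x')=\sigma(\inner{w,\tx})\,\sigma(\inner{w,\tx'})
+\tau^2\inner{\tx,\tx'}\,\sigma'(\inner{w,\tx})\,\sigma'(\inner{w,\tx'}).
\]
With $\Phi(x)=\nabla g_{\theta_0}(x)$, the finite-width kernel and the NTK are
\[
K_M(x,x')=\inner{\Phi(x),\Phi(x')}=\frac2M\sum_{m\le M/2}k_{w_m^0}(x,x'),\qquad
K_\infty=\E_{w\sim\mu_0}[k_w].
\]
Let $\kappa^2$ be a bound for $k_w(x,x)$ over $x\in\cX$ and $w$ in the support of $\mu_0$. We denote by
$\cL_w,\cL_M,\cL_\infty$ the integral operators of $k_w,K_M,K_\infty$ on $L^2=L^2(\cX,\rho_X)$. They are
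positive and have trace at most $\kappa^2$, and their values are functions defined at every point of
$\cX$. Note that $\cL_M$ is an average of $M/2$ independent copies of $\cL_w$, whose mean is $\cL_\infty$.


\section{Main Results}
\label{sec:main}

\subsection{Assumptions and Main Results}

\begin{assumption}[Data Distribution]
\label{ass:data}
We have $|Y|\le C_Y$ almost surely, and $\|\tx\|\le C_X$ on $\cX$.
\end{assumption}

The bound on the inputs is not displayed among the assumptions of \cite{nm}. It is used there to
define $\kappa$ and, with $C_X=2$, in the Lipschitz estimates.

\begin{assumption}[Source Condition]
\label{ass:source}
For some $r\ge0$ and $R>0$ we have $g_\rho=\cL_\infty^r h_\rho$ with $\|h_\rho\|_{L^2}\le R$.
\end{assumption}

The effective dimension is $\cN(\lambda)=\tr\big(\cL_\infty(\cL_\infty+\lambda I)^{-1}\big)$.

\begin{assumption}[Effective Dimension]
\label{ass:dim}
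For some $b\in[0,1]$ and $c_b>0$ we have $\cN(\lambda)\le c_b\lambda^{-b}$ for all $\lambda>0$.
\end{assumption}

{\bf Rates of convergence.}
We first state a bound in terms of any accuracy $\eps$ that dominates the usual bias and variance terms.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:act}, \ref{ass:data} and \ref{ass:source} hold, and let
$\alpha\in(0,\kappa^{-2})$. There is a constant $C$, depending only on
$C_\sigma,C_X,C_Y,\kappa,\tau,\alpha,r,R$, with the following property. Let $T\ge1$ be an integer,
$\delta\in(0,1]$, and
\begin{equation}
\label{eq:eps}
\eps\ge\max\Big\{T^{-r},\ \sqrt{\frac{1+\cN(1/T)}{n}}\Big\},\qquad B=\max\{1,\sqrt T\,\eps\}.
\end{equation}
If $n\ge C\,T\log(6T/\delta)$ and $M\ge C\log^4(6T/\delta)\,B^4\eps^{-2}$, then with probability at
least $1-\delta$
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\le C\log(6/\delta)\,\eps .
\]
\end{theorem}

\begin{corollary}[Rate of Convergence]
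\label{cor:rates}
Let Assumption \ref{ass:dim} hold in addition. There is a constant $C'$, depending only on $C$, $c_b$
and $r$, such that each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $n\ge\max\{T^{2r+b},\,CT\log(6T/\delta)\}$ and
$M\ge C'\log^4(6T/\delta)\,T^{\max\{2r,\,2-2r\}}$, then
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\le C'\log(6/\delta)\,T^{-r}.
\]
\item Let $2r+b>1$ and $T_n=\lfloor n^{1/(2r+b)}\rfloor$. If $n\ge n_0(\delta,r,b,C)$ and
$M\ge C'\log^4(T_n)\,T_n^{\max\{2r,\,2-2r\}}$, then
\[
\|g_{\theta_{T_n}}-g_\rho\|_{L^2}\le C'\log(6/\delta)\,n^{-\frac r{2r+b}}.
\]
\end{enumerate}
\end{corollary}

The main theorem of \cite{nm} assumes that the weights stay within distance $B_\tau$ of $\theta_0$.
For given tolerances $\eps_T>0$, and for $n$ and $M$ above suitable thresholds, it asserts that with
probability at least $1-\delta$
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\le \frac{C_\sigma B_\tau^3}{\sqrt M}+\eps_T+C\log^3(6/\delta)\,T^{-r}.
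\]
The threshold for $n$ is written there as $n_0(\delta)$. The one constructed in the proof also depends
on $T$, and we read the statement accordingly. Part 1 of Corollary \ref{cor:rates} gives this bound for
all $r\ge0$ and $b\in[0,1]$, without its first two terms and without the hypothesis on the weights.
Part 2 gives the rate of \cite{nm}, which is stated there for widths of order at least
$d^{5/2}\log^6(T_n)\,T_n^{\max\{2r,3-4r\}}$.

\medskip
{\bf Movement of the weights.}
The same argument confines the whole trajectory.

\begin{theorem}[Bound for the Weights]
\label{thm:weights}
Under the conditions of Theorem \ref{thm:main}, and on the same event,
\[
\max_{t\le T}\|\theta_t-\theta_0\|\le C\log(6/\delta)\,B .
\]
In both parts of Corollary \ref{cor:rates} this is at most $C'\log(6/\delta)\,T^{\max\{0,\,1/2-r\}}$,
with $T=T_n$ in part 2.
\end{theorem}

At $T=T_n$, the radius in \cite{nm} is of order $\log(T_n)\,T_n^{\max\{0,1/2-r\}}$. Unlike \cite{nm}, we
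do not track the numerical constant in the radius.

\subsection{Outline of Proof}

With infinitely many neurons and observations, GD produces the deterministic functions $\cL_\infty q_t$
with residuals $e_t$, where
\[
q_0=0,\qquad e_t=g_\rho-\cL_\infty q_t,\qquad q_{t+1}=q_t+\alpha e_t .
\]
We let these residuals drive the $M$ actual neurons, and compare the result with the true weights:
\begin{equation}
\label{eq:path}
\bar\theta_t=\theta_0+P[q_t\Phi],\qquad \Delta_t=\theta_t-\bar\theta_t .
\end{equation}
Write $\cZ v=\inner{\Phi(\cdot),v}$ for the linearized network. Along $\bar\theta_t$ the neurons do not
interact. Hence $\cZ(\bar\theta_t-\theta_0)=\cL_Mq_t$ is an average of independent functions with mean
$\cL_\infty q_t$. This observation replaces the theory of random features.

We collect the Taylor remainder and the error of this average in
\[
\zeta_t=\big(g_{\theta_t}-\cZ(\theta_t-\theta_0)\big)+(\cL_M-\cL_\infty)q_t .
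\]
Then, at every point of $\cX$,
\begin{equation}
\label{eq:decomp}
g_{\theta_t}-g_\rho=\underbrace{\zeta_t}_{I}+\underbrace{\cZ\Delta_t}_{II}-\underbrace{e_t}_{III}.
\end{equation}
While the weights stay within distance about $B$ of $\theta_0$, term I is of order $B^2/\sqrt M$, up to
logarithms. This explains the width $B^4\eps^{-2}$. For term II we show that $\Delta_t$ follows a stable
linear recursion with small inputs. The resulting bound keeps the weights in the ball for one more step,
which closes the induction. Term III is of order $T^{-r}$ at time $T$.


\appendix

\section{Preliminaries}

Fix $T,\delta,\eps,B$ as in Theorem \ref{thm:main}. Let $\Lambda\ge2$ be a large constant, to be chosen
at the end. \emph{Constants hidden in $\lesssim$ never depend on $\Lambda$.} Put
\[
\ell=\log(6/\delta),\qquad \ell_T=\log(6T/\delta),\qquad D=\Lambda\ell B ,
\]
so that $1\le\ell\le\ell_T$. We shall take $C\ge\Lambda^4$. The hypotheses on $n$ and $M$ then give
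\begin{equation}
\label{eq:nM}
n\ge\Lambda\ell_T T,\qquad \sqrt M\ge\Lambda^2\ell_T^2B^2/\eps .
\end{equation}
Together with \eqref{eq:eps}, this implies
\begin{equation}
\label{eq:scales}
\frac B{\sqrt n}\le\eps\le\frac B{\sqrt T},\qquad M\ge2\ell_T^2T,\qquad
\frac{D^2+\ell_TB}{\sqrt M}\le\frac{2\ell}{\ell_T}\,\eps\le2\eps .
\end{equation}
The noise $\nu=y-g_\rho(x)$ satisfies $|\nu|\le2C_Y$ and has mean zero given $x$. On $\Theta$ we use the
matrices
\[
\cC=P[\Phi\Phi^\top],\qquad \hC=P_n[\Phi\Phi^\top],\qquad H=\cC+I/T,\qquad \hH=\hC+I/T .
\]
They satisfy
\begin{equation}
\label{eq:norms}
\|H^{1/2}v\|^2=\|\cZ v\|_{L^2}^2+\|v\|^2/T,\qquad \|\hH^{1/2}v\|^2=\|\cZ v\|_n^2+\|v\|^2/T .
\end{equation}
Let $\cL$ be one of $\cL_w,\cL_M,\cL_\infty$, and write its kernel as $\inner{\psi(x),\psi(x')}$ with
$\|\psi(x)\|\le\kappa$. Then $(\cL q)(x)=\inner{\psi(x),P[q\psi]}$ and
$\inner{\cL q,q}_{L^2}=\|P[q\psi]\|^2$. Hence
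\begin{equation}
\label{eq:cs}
\|\cL q\|_\infty^2\le\kappa^2\inner{\cL q,q}_{L^2}\le\kappa^4\|q\|_{L^2}^2 .
\end{equation}

\begin{lemma}[Population Path]
\label{lem:pop}
For $0\le t\le T$,
\[
\sum_{s<T}\|e_s\|_{L^2}^2\lesssim B^2,\qquad \inner{\cL_\infty q_t,q_t}_{L^2}\lesssim B^2,\qquad
\|q_t\|_{L^2}\lesssim\sqrt T B,\qquad \|e_t\|_\infty\lesssim B .
\]
\end{lemma}

\begin{proof}
We have $e_t=(I-\alpha\cL_\infty)^tg_\rho$ and $q_t=p_t(\cL_\infty)g_\rho$, where
$p_t(\lambda)=\alpha\sum_{s<t}(1-\alpha\lambda)^s$. On $[0,\kappa^2]$ we have
$0\le p_t\le p_T\le\min\{\alpha T,1/\lambda\}$. So both $\alpha\sum_{s<T}(1-\alpha\lambda)^{2s}$ and
$\lambda p_t(\lambda)^2$ are at most $p_T(\lambda)$. By Assumption \ref{ass:source}, both
$\alpha\sum_{s<T}\|e_s\|_{L^2}^2$ and $\inner{\cL_\infty q_t,q_t}_{L^2}$ are therefore at most
\[
R^2\sup_{0<\lambda\le\kappa^2}\lambda^{2r}\min\{\alpha T,1/\lambda\}\lesssim\max\{1,T^{1-2r}\}\le B^2 .
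\]
The third claim follows from the first by Cauchy--Schwarz, since $q_t=\alpha\sum_{s<t}e_s$. The fourth
follows from the second, \eqref{eq:cs} and $|g_\rho|\le C_Y$.
\end{proof}

The next proposition contains all the probability that we need. None of its assertions involves the
iterates $\theta_t$, $t\ge1$. It is proved in Appendix \ref{app:event}.

\begin{proposition}[Good Event]
\label{prop:event}
Let $F_n(w)=P_n[\nu\,\sigma(\inner{w,\tx})]$. If $\Lambda$ is large enough, then with probability at
least $1-\delta$ all of the following hold:
\begin{align}
&H\preceq2\hH, \label{E1}\tag{E1}\\
&\big\|H^{-1/2}P_n[\nu\Phi]\big\|\lesssim\ell\eps, \label{E2}\tag{E2}\\
&\sum_{s<T}\big\|(P_n-P)[e_s\Phi]\big\|^2\lesssim\ell^2\eps^2
\quad\text{and}\quad \sum_{s<T}\big(P_n|e_s|\big)^2\lesssim D^2, \label{E3}\tag{E3}\\
&\max_{t\le T}\|(\cL_M-\cL_\infty)q_t\|_*\lesssim\ell_TB/\sqrt M, \label{E4}\tag{E4}\\
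&\sup_{\|w\|\le3D}\big(\|\nabla F_n(w)\|+\|\nabla^2F_n(w)\|\big)\lesssim D/\sqrt n. \label{E5}\tag{E5}
\end{align}
\end{proposition}


\section{Error Bounds}
\label{app:error}

In this appendix and the next we argue deterministically on the event of Proposition \ref{prop:event}.
Call a time $s\in\{0,\dots,T\}$ \emph{controlled} if
\[
\|\hH^{1/2}\Delta_s\|\le D/\sqrt T .
\]
By \eqref{eq:norms}, at a controlled time $\|\Delta_s\|\le D$ and $\|\cZ\Delta_s\|_n\le D/\sqrt T$.

\subsection{Bounding I}

\begin{proposition}
\label{prop:I}
If $\Lambda$ is large enough and $s$ is controlled, then $\|\theta_s-\theta_0\|\le2D$ and
$\|\zeta_s\|_*\lesssim\ell\eps/\ell_T$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:pop}, \eqref{E4} and \eqref{eq:scales},
\[
\|\bar\theta_s-\theta_0\|^2=\inner{\cL_\infty q_s,q_s}_{L^2}+\inner{(\cL_M-\cL_\infty)q_s,q_s}_{L^2}
\lesssim B^2+\frac{\ell_TB}{\sqrt M}\sqrt TB\lesssim B^2 .
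\]
For large $\Lambda$ this gives $\|\bar\theta_s-\theta_0\|\le D$, and so $\|\theta_s-\theta_0\|\le2D$. The
Taylor bound \eqref{eq:taylor} and \eqref{E4} now give $\|\zeta_s\|_*\lesssim(D^2+\ell_TB)/\sqrt M$.
Apply \eqref{eq:scales}.
\end{proof}

\subsection{Bounding II}

Let $A=I-\alpha\hC$. Since $\alpha\kappa^2<1$, we have $0\preceq A\preceq I$.

\begin{lemma}[Stability]
\label{lem:stab}
Let $v_0=0$ and $v_{s+1}=Av_s+\alpha\,(u+u_s+P_n[f_s\Phi])$, for vectors $u,u_s\in\Theta$ and functions
$f_s$. Then for $1\le t\le T$
\[
\|\hH^{1/2}v_t\|\lesssim\|\hH^{-1/2}u\|+\Big(\sum_{s<t}\|u_s\|^2\Big)^{1/2}+\ell_T\max_{s<t}\|f_s\|_n .
\]
\end{lemma}

\begin{proof}
The matrices $A$ and $\hH$ commute. For $z\in[0,1]$ we have $\sum_{k<t}z(1-z)^k\le1$ and
$z(1-z)^k\le1/(k+1)$. Hence
\begin{equation}
\label{eq:filter}
0\preceq\alpha\sum_{k<t}\hH A^k\preceq(1+\alpha)I,\qquad
\alpha\sum_{k<t}\|\hH A^k\|\le1+\log T+\alpha\lesssim\ell_T .
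\end{equation}
We unroll the recursion,
\[
\hH^{1/2}v_t=\alpha\sum_{s<t}\hH^{1/2}A^{t-1-s}\big(u+u_s+P_n[f_s\Phi]\big),
\]
and treat the three inputs in turn. By the first bound in \eqref{eq:filter}, $u$ contributes at most
$(1+\alpha)\|\hH^{-1/2}u\|$. For a unit vector $v$, Cauchy--Schwarz gives
\[
\alpha\sum_{s<t}\inner{\hH^{1/2}A^{t-1-s}v,u_s}
\le\Big(\alpha^2\sum_{k<t}\inner{\hH A^{2k}v,v}\Big)^{1/2}\Big(\sum_{s<t}\|u_s\|^2\Big)^{1/2}.
\]
The first factor is at most $\sqrt{\alpha(1+\alpha)}$, because $\hH A^{2k}\preceq\hH A^k$. Finally,
$\inner{P_n[f\Phi],v}=P_n[f\,\cZ v]\le\|f\|_n\|\hH^{1/2}v\|$ for all $v$. This means that
$\|\hH^{-1/2}P_n[f\Phi]\|\le\|f\|_n$, and the second bound in \eqref{eq:filter} gives the last term.
\end{proof}

\begin{proposition}
\label{prop:II}
Let $\Lambda$ be as in Proposition \ref{prop:I}, let $1\le t\le T$, and let all $s<t$ be controlled. Then
$\|\hH^{1/2}\Delta_t\|\le C_1\ell\eps$, with a constant $C_1\lesssim1$.
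\end{proposition}

\begin{proof}
By \eqref{eq:decomp},
\begin{equation}
\label{eq:res}
y-g_{\theta_s}=\nu+e_s-\cZ\Delta_s-\zeta_s .
\end{equation}
Subtract $\bar\theta_{s+1}=\bar\theta_s+\alpha P[e_s\Phi]$ from \eqref{eq:gd}. Using \eqref{eq:res} and
$P_n[(\cZ v)\Phi]=\hC v$, we obtain
\begin{equation}
\label{eq:rec}
\Delta_{s+1}=A\Delta_s+\alpha\Big(P_n[\nu\Phi]+(P_n-P)[e_s\Phi]+\xi_s-P_n[\zeta_s\Phi]\Big),
\end{equation}
where $\xi_s=P_n[(y-g_{\theta_s})(\nabla g_{\theta_s}-\Phi)]$.

Let $s<t$, so that $\|\theta_s-\theta_0\|\le2D$, and insert \eqref{eq:res} into $\xi_s$. The part
containing $\nu$ equals $\nabla G(\theta_s)-\nabla G(\theta_0)$ for
$G(\theta)=M^{-1/2}\sum_ma_mF_n(w_m)$. We bound it by Lemma \ref{lem:lip} and \eqref{E5}, noting that
$1+2D\le3D$. We bound the other parts by \eqref{eq:taylor}. This gives
\[
\|\xi_s\|\lesssim\frac D{\sqrt M}\Big(\frac D{\sqrt n}+P_n|e_s|+\|\cZ\Delta_s\|_n+\|\zeta_s\|_n\Big)
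\lesssim\frac D{\sqrt M}\Big(\frac D{\sqrt T}+P_n|e_s|\Big).
\]
The last step uses $n\ge T$ and $\|\zeta_s\|_n\lesssim\eps\le D/\sqrt T$. By \eqref{E3} and
\eqref{eq:scales},
\[
\Big(\sum_{s<t}\|\xi_s\|^2\Big)^{1/2}\lesssim\frac{D^2}{\sqrt M}\lesssim\eps .
\]
Now apply Lemma \ref{lem:stab} to \eqref{eq:rec}, with
\[
u=P_n[\nu\Phi],\qquad u_s=(P_n-P)[e_s\Phi]+\xi_s,\qquad f_s=-\zeta_s .
\]
Each of the three resulting terms is $\lesssim\ell\eps$. For the first, use \eqref{E2} and
$\hH^{-1}\preceq2H^{-1}$, which follows from \eqref{E1}. For the second, use \eqref{E3} and the bound on
the $\xi_s$. For the third, use Proposition \ref{prop:I}.
\end{proof}

\subsection{Bounding III}

Since $e_T=(I-\alpha\cL_\infty)^T\cL_\infty^rh_\rho$,
\begin{equation}
\label{eq:III}
\|e_T\|_{L^2}\le R\sup_{\lambda>0}\lambda^re^{-\alpha T\lambda}\lesssim T^{-r}\le\eps .
\end{equation}


\section{Proof of the Main Results}

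\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:weights}]
Fix $\Lambda\ge C_1$ large enough for Propositions \ref{prop:event} and \ref{prop:I}. This is possible
because $C_1$ does not depend on $\Lambda$. Time $0$ is controlled, since $\Delta_0=0$. If $t\le T$ and
all $s<t$ are controlled, Proposition \ref{prop:II} gives
\[
\|\hH^{1/2}\Delta_t\|\le C_1\ell\eps\le\Lambda\ell B/\sqrt T=D/\sqrt T ,
\]
so $t$ is controlled too. By induction this holds for all $t\le T$. Proposition \ref{prop:I} then gives
$\|\theta_t-\theta_0\|\le2\Lambda\ell B$ for all $t\le T$. By \eqref{eq:decomp}, \eqref{eq:norms} and
\eqref{E1},
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\le\|\zeta_T\|_{L^2}+\sqrt2\,\|\hH^{1/2}\Delta_T\|+\|e_T\|_{L^2}
\lesssim\ell\eps ,
\]
where we used Propositions \ref{prop:I} and \ref{prop:II} and \eqref{eq:III}. Take for $C$ the larger of
$\Lambda^4$ and the constant in this last bound.
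\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
If $n\ge T^{2r+b}$, then $\eps=\sqrt{1+c_b}\,T^{-r}$ satisfies \eqref{eq:eps}. For this choice
\[
B\le\sqrt{1+c_b}\;T^{\max\{0,\,1/2-r\}},\qquad B^4\eps^{-2}\le(1+c_b)\,T^{\max\{2r,\,2-2r\}}.
\]
This proves part 1 and the last assertion of Theorem \ref{thm:weights}. If $2r+b>1$, then for large $n$
we have $n\ge T_n^{2r+b}\ge CT_n\log(6T_n/\delta)$ and $\log(6T_n/\delta)\le2\log T_n$. Since
$T_n\ge\frac12n^{1/(2r+b)}$, part 2 follows from part 1.
\end{proof}


\section{Technical Inequalities}

\subsection{Lipschitz Bounds}

\begin{lemma}
\label{lem:lip}
Let $G(\theta)=M^{-1/2}\sum_ma_mF(w_m)$ with $F\in C^2(\R^{d+1})$. If $\|\nabla F(w)\|\le L$ and
$\|\nabla^2F(w)\|\le L$ whenever $\|w\|\le1+\|\theta-\theta_0\|$, then
\[
\|\nabla G(\theta)-\nabla G(\theta_0)\|\le(1+\tau)\,L\,\|\theta-\theta_0\|/\sqrt M .
\]
\end{lemma}

\begin{proof}
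The $m$-th block of $\sqrt M\,(\nabla G(\theta)-\nabla G(\theta_0))$ is
\[
\Big(F(w_m)-F(w_m^0),\ (a_m-a_m^0)\nabla F(w_m)\Big)
+\Big(0,\ a_m^0\big(\nabla F(w_m)-\nabla F(w_m^0)\big)\Big).
\]
Its norm is at most $(1+\tau)L\,\|(a_m-a_m^0,w_m-w_m^0)\|$. Square and sum over $m$.
\end{proof}

Take $F(w)=\sigma(\inner{w,\tx})$, and then integrate along the segment from $\theta_0$ to $\theta$,
using $g_{\theta_0}=0$. For all $x\in\cX$ and $\theta\in\Theta$ we obtain
\begin{equation}
\label{eq:taylor}
\|\nabla g_\theta(x)-\Phi(x)\|\lesssim\frac{\|\theta-\theta_0\|}{\sqrt M},\qquad
\big|g_\theta(x)-\cZ(\theta-\theta_0)(x)\big|\lesssim\frac{\|\theta-\theta_0\|^2}{\sqrt M}.
\end{equation}

\subsection{Concentration Inequalities}

We use the following published results. Let $\eta\in(0,1)$.

\medskip\noindent
{\bf Bernstein's inequality} \cite[Proposition 2]{cdv}.
Let $W_1,\dots,W_N$ be independent copies of a random element $W$ of a separable Hilbert space, with
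$\|W\|\le U$ and $\E\|W\|^2\le V^2$. With probability at least $1-\eta$,
\begin{equation}
\label{eq:bern}
\Big\|\frac1N\sum_{i\le N}W_i-\E W\Big\|\le\Big(\frac{4U}N+\frac{2V}{\sqrt N}\Big)\log\frac2\eta .
\end{equation}
In each application below, $N\in\{n,M/2\}$ is at least $T$, and $U\lesssim\sqrt T\,V$. The right side
is then $\lesssim V\log(2/\eta)/\sqrt N$.

\medskip\noindent
{\bf Rank-one matrices} \cite[Lemma 1]{oliveira}.
Let $W_1,\dots,W_n$ be independent copies of a finite-dimensional random vector $W$ with $\|W\|\le U$
and $\|\E WW^\top\|\le1$. For $z\ge0$,
\begin{equation}
\label{eq:oli}
\mathbb P\Big(\Big\|\frac1n\sum_{j\le n}W_jW_j^\top-\E WW^\top\Big\|\ge z\Big)
\le4n^2\exp\Big(-\frac{nz^2}{(16+8z)U^2}\Big).
\end{equation}

\medskip\noindent
{\bf Contraction} \cite{maurer}.
Let $h_1,\dots,h_n:\R^2\to\R$ be $L$-Lipschitz, let $\mathcal S\subset(\R^2)^n$ be bounded, and let
$\omega_j,\omega_{j1},\omega_{j2}$ be independent uniform signs. Then
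\begin{equation}
\label{eq:contr}
\E\sup_{s\in\mathcal S}\sum_j\omega_jh_j(s_j)
\le\sqrt2\,L\;\E\sup_{s\in\mathcal S}\sum_j(\omega_{j1}s_{j1}+\omega_{j2}s_{j2}).
\end{equation}

\medskip\noindent
{\bf Bounded differences} \cite{mcd}.
Let $S$ be a function of $n$ independent variables that changes by at most $c/n$ when one of them is
replaced. Then $S\le\E S+c\sqrt{\log(1/\eta)/(2n)}$ with probability at least $1-\eta$.

\subsection{Proof of Proposition \ref{prop:event}}
\label{app:event}

We discard six events of probability at most $\delta/6$: two for \eqref{E2} and one for each other
assertion. When averaging over the sample we condition on the initialization, and conversely.

\medskip\noindent
{\bf Proof of \eqref{E1}.}
Apply \eqref{eq:oli} to $W=H^{-1/2}\Phi(x)$, with $U^2=\kappa^2T$ and $z=1/2$. We get
$\|H^{-1/2}(\hH-H)H^{-1/2}\|\le1/2$, and hence \eqref{E1}, except with probability at most
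\[
4n^2e^{-n/(80\kappa^2T)}\lesssim T^2e^{-n/(160\kappa^2T)}
\le T^2\Big(\frac\delta{6T}\Big)^{\Lambda/(160\kappa^2)}.
\]
Here we used \eqref{eq:nM}. For large $\Lambda$ the probability is at most $\delta/6$.

\medskip\noindent
{\bf Proof of \eqref{E2}.}
Put $\cN_T=1+\cN(1/T)$ and $\Pi_M=\cL_M(\cL_M+I/T)^{-1}$, and define $\Pi_\infty$ in the same way. We
have $\Pi_M\preceq I$, $\Pi_M\preceq T\cL_M$ and $T(I-\Pi_\infty)=(\cL_\infty+I/T)^{-1}$. Therefore
\[
\tr\Pi_M=\tr(\Pi_\infty\Pi_M)+\tr\big((I-\Pi_\infty)\Pi_M\big)
\le\cN(1/T)+\tr\big((\cL_\infty+I/T)^{-1}\cL_M\big).
\]
The last trace is an average of $M/2$ independent copies of $\tr((\cL_\infty+I/T)^{-1}\cL_w)$. This
variable lies in $[0,\kappa^2T]$ and has mean $\cN(1/T)$. By \eqref{eq:bern} with $V^2=\kappa^2T\cN_T$,
and by \eqref{eq:scales},
\[
\tr\Pi_M\lesssim\cN_T+\ell\sqrt{T\cN_T/M}\lesssim\cN_T .
\]
Fix an initialization for which this holds. Viewing $\cZ$ as a map into $L^2$, we have $\cC=\cZ^*\cZ$
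and $\cL_M=\cZ\cZ^*$. These operators have the same nonzero eigenvalues, so
$P\|H^{-1/2}\Phi\|^2=\tr(H^{-1}\cC)=\tr\Pi_M$. Thus $W=\nu H^{-1/2}\Phi(x)$ is centered, with
$\|W\|\lesssim\sqrt T$ and $\E\|W\|^2\lesssim\cN_T$. By \eqref{eq:bern},
$\|P_nW\|\lesssim\ell\sqrt{\cN_T/n}\le\ell\eps$.

\medskip\noindent
{\bf Proof of \eqref{E3}.}
We treat all times at once by taking
\[
W=\big(e_s(x)\Phi(x),\,|e_s(x)|\big)_{s<T}\in(\Theta\times\R)^T .
\]
Then $\|W\|^2\le(1+\kappa^2)\sum_{s<T}e_s(x)^2$, so Lemma \ref{lem:pop} gives $\|W\|\lesssim\sqrt TB$
and $\E\|W\|^2\lesssim B^2$. By \eqref{eq:bern}, $\|(P_n-P)W\|\lesssim\ell B/\sqrt n\le\ell\eps$, which
gives the first claim. Since $\|PW\|\lesssim B$, we also get $\|P_nW\|\lesssim\ell B\le D$, which gives
the second.

\medskip\noindent
{\bf Proof of \eqref{E4}.}
The case $t=0$ is trivial. For $1\le t\le T$ and $w\sim\mu_0$, regard $W=\cL_wq_t$ as an element of the
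$L^2$-space with norm $\|\cdot\|_*$. Its mean is $\cL_\infty q_t$, because $q_t$ is deterministic. By
\eqref{eq:cs} and Lemma \ref{lem:pop},
\[
\|W\|_*^2\le2\kappa^4\|q_t\|_{L^2}^2\lesssim TB^2,\qquad
\E\|W\|_*^2\le2\kappa^2\inner{\cL_\infty q_t,q_t}_{L^2}\lesssim B^2 .
\]
Apply \eqref{eq:bern} with $N=M/2$ and $\eta=\delta/(6T)$, and take a union bound over $t$.

\medskip\noindent
{\bf Proof of \eqref{E5}.}
For $k\in\{1,2\}$ let $\varphi_k(s,u)=\sigma^{(k)}(s)\,\bar u^k$, where $\bar u$ is $u$ clipped to
$[-C_X,C_X]$. By Assumption \ref{ass:act}, $\varphi_k$ is bounded and Lipschitz on $\R^2$, with constants
$\lesssim1$. Since Hessians are symmetric,
\[
S_k:=\sup_{\|w\|\le3D}\|\nabla^kF_n(w)\|
=\sup_{\|w\|\le3D,\ \|v\|\le1}\Big|P_n\big[\nu\,\varphi_k(\inner{w,\tx},\inner{v,\tx})\big]\Big| .
\]
The functions under $P_n$ are centered, so symmetrization applies, at the cost of a factor $2$. They
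include the zero function ($v=0$), so dropping the absolute value costs another factor $2$. With
$\nu_j=y_j-g_\rho(x_j)$, and by \eqref{eq:contr} for $h_j=\nu_j\varphi_k$,
\begin{align*}
\E S_k&\le\frac4n\,\E\sup_{w,v}\sum_j\omega_j\nu_j\,\varphi_k(\inner{w,\tx_j},\inner{v,\tx_j})\\
&\lesssim\frac1n\,\E\sup_{w,v}\sum_j\big(\omega_{j1}\inner{w,\tx_j}+\omega_{j2}\inner{v,\tx_j}\big)
=\frac{3D+1}n\,\E\Big\|\sum_j\omega_j\tx_j\Big\|\le\frac{(3D+1)\,C_X}{\sqrt n}.
\end{align*}
Replacing one observation changes $S_k$ by $\lesssim1/n$. The bounded differences inequality with
$\eta=\delta/12$ gives $S_k\lesssim(D+\sqrt\ell)/\sqrt n\lesssim D/\sqrt n$ for both values of $k$. \qed

\end{document}
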